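# Beyond the Known Region: Asymptotically Optimal Fill Distance in Constraint Active Search with Hölder Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint active search spreads expensive evaluations over the region where several objectives meet their thresholds. Its existing guarantee, a fill distance eventually within a factor 2 of optimal, assumes that this region is known. We remove that assumption and obtain the best possible asymptotic factor, for Hölder objectives on the unit cube observed with Gaussian noise. If the region has positive volume, an anytime policy attains the same asymptotic ratio as the best sequence built with full knowledge of the region. This ratio depends only on the dimension and is at most $\sqrt3$. If the budget is also given in advance, the ratio tends to 1, and under a margin condition we determine the minimax rate. For a prescribed small resolution and a known Hölder bound that holds with a factor-two slack, we characterize the number of extra evaluations on every instance, up to constants. Our results concern new policies and count evaluations, not computing time.

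## 1. Introduction

An engineer with several performance requirements often wants a varied collection of designs that meet all of them. Malkomes et al. (2021) formalize this task as *constraint active search* (CAS). They measure variety by the fill distance of the evaluated designs in the satisfactory region $\mathcal S$, and they propose the expected coverage improvement (ECI) policy.

Their main result, Theorem 3, compares ECI with the smallest fill distance $\rho_n$ achievable by $n$ points. It states the bound $4\rho_n$ for all $n$ and $2\rho_n$ for large $n$, provided that $\mathcal S$ is known. In a design problem, however, $\mathcal S$ must be learned from noisy evaluations, and these are paid for from the same budget that has to cover it.

We show that, for a region of positive volume, this learning is free to first order, and we quantify the remaining cost. For Hölder objectives on $[0,1]^d$ with Gaussian noise, our contributions are these:

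- **No budget given.** We construct one policy whose limiting upper ratio to $\rho_n$ is almost surely a constant $\gamma_d\le\min\{\sqrt3,4^{1/d}\}$, for every unknown $\mathcal S$ of positive volume. It needs no smoothness or noise parameters. No sequence does better, even one tailored to $\mathcal S$.
- **Budget given.** For $\mathcal S$ of positive volume, the expected ratio can be driven to 1. Over classes with Hölder exponent $\nu\le1$, margin exponent $\alpha\le1/\nu$ and suitable class constants, the minimax excess over 1 has order exactly $(\log n/n)^{\alpha\nu/(2\nu+d)}$.
- **Resolution given.** For small $r$, a known Hölder bound and any nonempty $\mathcal S$, we reach fill distance $r$ with the covering number of $\mathcal S$ plus an explicit overhead. On each instance that meets the bound with a factor-two slack, every equally reliable policy pays this overhead, up to constants.

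## 2. Related Work

### 2.1. Constraint Active Search

Malkomes et al. (2021) is the closest work. Siam et al. (2026) moves the coverage goal to objective space and uses fill distance as an empirical criterion. We know of no earlier approximation ratio for the fill distance of a region that must be learned from noisy evaluations.

### 2.2. Space-Filling Design

For a known set, farthest-point selection is a 2-approximation at every size (Gonzalez, 1985). Nogales Gómez et al. (2021) and Pronzato & Zhigljavsky (2023) develop such incremental designs. De Bruijn & Erdős (1949) finds the optimal constant for sequences in one dimension.

Kolmogorov & Tikhomirov (1959) gives the asymptotics of optimal coverings of Jordan measurable sets, and Anderson et al. (2022) extends them to all compact sets. Our exchange argument is the finite form of the idea behind completely reduced coverings (Fejes Tóth et al., 1998). The numerical bounds on $\gamma_d$ come from classical constructions for the cube, and we do not claim them as new.

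### 2.3. Level Set Estimation and Certified Optimization

We borrow the use of confidence bounds to discard regions from level set estimation (Gotovos et al., 2013), hierarchical bandits (Bubeck et al., 2011) and active learning (Minsker, 2012; Locatelli et al., 2017). The margin condition is of the type used by Tsybakov (2004).

Bachoc et al. (2021) characterizes certified Lipschitz optimization by an integral of the optimality gap, and de Montbrun & Gerchinovitz (2024) treats noisy evaluations. Zhao (2026) obtains lower bounds by averaging alternatives against a power of the gap, as our Lemma 5 does.

These works bound the cost of learning up to multiplicative factors. An optimal approximation ratio requires the exact leading term for learning and covering together.

## 3. Searching an Unknown Region

### 3.1. Problem Statement

Let $\mathcal X=[0,1]^d$ with the Euclidean distance. We subtract the thresholds from the objectives $f=(f_1,\dots,f_m)$ and write
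$$g=\min_i f_i,\qquad \mathcal S=\{g\ge0\},\qquad \mathcal S_u=\{g\ge-u\}.$$
For $0<\nu\le1$, the class $\mathcal F(\nu,L)$ consists of those $f$ with $\mathcal S\neq\emptyset$ and $|f_i(x)-f_i(x')|\le L\|x-x'\|^\nu$ for all $i,x,x'$. We call $f$ *Hölder* if it lies in some such class. Sample paths of Matérn Gaussian processes satisfy such a continuity bound almost surely.

Evaluating $x$ returns $f(x)$ plus independent $N(0,\sigma^2I_m)$ noise, with $\sigma>0$. A policy chooses each location from the past data and may randomize. Its first $n$ locations, including all exploratory ones, form $\mathbf X_n$.

For a compact set $A$, define
$$\mathrm{FILL}(P,A)=\sup_{x\in A}\operatorname{dist}(x,P),\qquad \rho_n(A)=\min_{|P|\le n}\mathrm{FILL}(P,A).$$
An *$r$-cover* of $A$ is a set $P$ with $\mathrm{FILL}(P,A)\le r$, and $N_r(A)$ is the least size of one. If $A\subseteq\mathcal X$, projection lets us take $P\subseteq\mathcal X$. The approximation ratio of a policy is
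$$R_n=\mathrm{FILL}(\mathbf X_n,\mathcal S)/\rho_n(\mathcal S)\ \ge 1 .$$

By Anderson et al. (2022, Theorem 4), there is $\theta\in(0,\infty)$, depending only on $d$, such that every nonempty compact $A\subset\mathbb R^d$ satisfies
$$\lim_{n\to\infty}n\rho_n(A)^d=\lim_{r\to0}r^dN_r(A)=\theta\,\mathrm{Vol}(A).\tag{1}$$
The second limit is a restatement of the first.

**Definition 3.1** (Anytime constant). With the infimum taken over infinite sequences in $\mathcal X$, let
$$\Theta=\inf_{(z_j)}\ \limsup_{n\to\infty}\ n\,\mathrm{FILL}(\{z_1,\dots,z_n\},\mathcal X)^d,\qquad \gamma_d=(\Theta/\theta)^{1/d}.$$
Thus $\gamma_d$ is the best asymptotic ratio of a sequence when the region is known to be the whole cube.

### 3.2. Screened Covering

Our policies start from a design for all of $\mathcal X$ and use the data to decide which of its points to skip.

**Screening.** Fix $r\le1/2$ and a minimum $r$-cover $\Lambda\subseteq\mathcal X$ of $\mathcal X$. Put $\beta=\sigma\sqrt{2\log(4m|\Lambda|r^{-9d})}$. Consider the dyadic cubes of side at least $r$, with boundaries assigned so that each level partitions $\mathcal X$. If such a cube $Q$ contains $k\ge1$ evaluations, let $\hat g(Q)$ be the smallest of the $m$ sample means in $Q$, and let
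$$b(Q)=\beta/\sqrt k+L(\operatorname{diam}Q+r)^\nu .$$
Call $Q$ *negative* if $\hat g(Q)<-b(Q)$ and *positive* if $\hat g(Q)>b(Q)$.

**Resolution policy.** Go through $\Lambda$ in any fixed order. Evaluate each candidate unless it lies in a currently negative cube, and stop at the end of the list.

**Budget policy.** Given $n$, do the same with $r=n^{-1/d}$, but also skip candidates in positive cubes. Halt if the budget runs out. Let $U$ be the part of $\mathcal X$ within distance $r$ of the candidates not skipped as negative. Spend the remaining evaluations on a design of minimal fill distance for $U$.

The next two policies need none of $\nu,L,\sigma$. They use a fixed sequence $z_1,z_2,\dots$, built in Lemma 6, that attains $\Theta$ and places asymptotically no more than its share of points in any compact set. This second property needs a construction: the optimal one-dimensional sequence of de Bruijn and Erdős is not uniformly distributed.

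Given one *pilot* observation at each of $z_1,\dots,z_k$, partition $\mathcal X$ into $\lceil k^{1/(2d)}\rceil^d$ equal cubes. Compute $\hat g$ on each from the pilot data alone. Put $u_k=1/\log(k+2)$. Let $U_k$ be the closed union of the cubes that have no data or have $\hat g\ge-2u_k$.

**Pilot policy.** Given $n$, take $k=\lfloor\sqrt n\rfloor$ pilot observations. Spend the rest on a design of minimal fill distance for $U_k$.

**Anytime policy.** In round $j=1,2,\dots$, put $k=\lfloor\sqrt j\rfloor$. If $j=k^2$, take the pilot observation at $z_k$. Then evaluate $z_j$ if $z_j\in U_k$.

When a set to be covered is empty, any design may be used.

### 3.3. Theoretical Analysis of Screened Covering

The proofs are in the supplement. Positive constants $c,C,\kappa,r_0,n_0$ depend only on $d,m,\nu,L,\sigma$. In Theorem 2, $c,C,n_0$ may also depend on $\alpha,K,v$.

We begin with a prescribed resolution. A policy that stops after $T$ evaluations is *$r$-reliable* if, for every $f\in\mathcal F(\nu,L)$, it stops with $\mathrm{FILL}(\mathbf X_T,\mathcal S)\le r$ with probability at least $1-r^{8d}$. Put
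$$\ell=\log(1/r),\qquad p=2+d/\nu,\qquad t=\kappa\,(r^d\ell)^{1/p},$$
$$H_r(f)=\ell\int_{\{g<-t/2\}}|g(x)|^{-p}\,dx,\qquad \mathcal E_r(f)=N_r(\mathcal S_t)-N_r(\mathcal S)+H_r(f).$$
Designs that miss the thresholds by less than $t$ are cheaper to cover than to rule out. The integral is the cost of ruling out the others.

**Theorem 1.** There are $\kappa,r_0,c,C$ such that the following hold for $r\le r_0$.

(a) The resolution policy is $r$-reliable, and for every $f\in\mathcal F(\nu,L)$,
$$\mathbb E_fT\le N_r(\mathcal S)+C\,\mathcal E_r(f)+1 .$$

(b) For every $r$-reliable policy and every $f\in\mathcal F(\nu,L/2)$,
$$\mathbb E_fT\ge N_r(\mathcal S)+c\,\mathcal E_r(f)-1 .$$

We next fix the budget. For $0<\alpha\le1/\nu$ and $K,v>0$, let $\mathcal M$ be the set of $f\in\mathcal F(\nu,L)$ with
$$\mathrm{Vol}(\mathcal S)\ge v,\qquad \mathrm{Vol}\{|g|\le u\}\le Ku^\alpha\quad\text{for all }u>0 .$$
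Write $\eta_n=(\log n/n)^{\alpha\nu/(2\nu+d)}$.

**Theorem 2.**

(a) The pilot policy has $\mathbb E_fR_n\to1$ for every Hölder $f$ with $\mathrm{Vol}(\mathcal S)>0$.

(b) The budget policy, which does not use $\alpha,K,v$, has $\sup_{f\in\mathcal M}\mathbb E_fR_n\le1+C\eta_n$ for $n\ge n_0$.

(c) If $v\le1/2$ and $K\ge K_0(d,\nu,L,\alpha)$, every policy has $\sup_{f\in\mathcal M}\mathbb E_fR_n\ge1+c\eta_n$ for $n\ge n_0$.

Our last result is the direct counterpart of Theorem 3 of Malkomes et al. (2021), since a single run must serve all budgets.

**Theorem 3.** Let $f$ be Hölder with $\mathrm{Vol}(\mathcal S)>0$.

(a) The anytime policy has $\limsup_nR_n=\gamma_d$ almost surely.

(b) Every infinite sequence in $\mathcal X$, even one chosen with knowledge of $\mathcal S$, has $\limsup_nR_n\ge\gamma_d$.

(c) We have $\gamma_1=1/\log2$, and $\gamma_d\le\min\{\sqrt3,4^{1/d}\}$ for all $d$.

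In particular, almost surely there is a finite $n^*$ with $\mathrm{FILL}(\mathbf X_n,\mathcal S)\le1.74\,\rho_n(\mathcal S)$ for all $n\ge n^*$, although $\mathcal S$ is unknown. The region may have infinitely many components or a boundary of positive volume.

## 4. Examples

### 4.1. Thick and Thin Regions

If $\mathrm{Vol}(\mathcal S)>0$, then $\mathcal E_r=o(N_r(\mathcal S))$. Indeed, $r^d(N_r(\mathcal S_t)-N_r(\mathcal S))\to0$ by (1) and the fact that $\mathrm{Vol}(\mathcal S_u)\downarrow\mathrm{Vol}(\mathcal S)$. Also $r^dH_r=\kappa^{-p}\int_{\{g<-t/2\}}(t/|g|)^p\to0$ by dominated convergence.

Thin regions behave differently. Let $\nu=1$ and $g=-\frac L2\operatorname{dist}(\cdot,F)$, where $F$ is a face of $\mathcal X$ of dimension $k<d$. Then $N_r(\mathcal S)\asymp r^{-k}$, while $\mathcal E_r\asymp t^{d-k}r^{-d}$. By Theorem 1, learning multiplies the cost by a factor of order $(t/r)^{d-k}\to\infty$.

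### 4.2. Positive Volume and Large Budgets Are Needed

Fix any policy, and take $m=1$ and $f(x)=\varepsilon-\|x-z\|$. For each $n$, the laws of the first $n$ evaluations are mutually absolutely continuous as $(z,\varepsilon)$ varies. Hence, for all but countably many $z$, the policy almost surely never evaluates $z$. Fix such a $z$.

At $\varepsilon=0$, the fill distance is always positive while $\rho_n(\mathcal S)=0$. For fixed $n$ and $\varepsilon\downarrow0$, the laws converge in total variation and $\rho_n(\mathcal S)\le\varepsilon$, so $R_n\to\infty$ in probability.

### 4.3. ECI at Small Budgets

Even for known $\mathcal S$, the bound $4\rho_n$ as printed in the main text of Malkomes et al. (2021) needs an additional hypothesis. Take $\mathcal S=[0,\varepsilon]\cup[1-r,1]$ with $r=\varepsilon/8$ and $\varepsilon$ small. Each of the first two ECI steps can gain the full length $2r$, and can do so only inside $[0,\varepsilon]$. The fill distance is then at least $1-\varepsilon$, whereas $\rho_2\le\varepsilon/2$. We therefore take their large-$n$ factor 2 as the benchmark.

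## 5. Screened Covering in Practice

Minimum covers are hard to compute, and Lemma 6 starts from nearly optimal sequences for the cube. For the resolution and anytime policies, this geometric work does not depend on the objectives and can be done offline.

Simpler candidates can also be used. The proof of Theorem 3(a) gives the upper bound $(\chi/\theta)^{1/d}$ for any nested cover that satisfies Lemma 6 with $\chi$ in place of $\Theta$. In the plane, the hexagonal lattices of Section E give a fully explicit policy with asymptotic ratio at most $\sqrt3$.

## 6. Conclusion and Future Work

For Hölder objectives and a satisfactory region of positive volume, not knowing the region leaves the optimal asymptotic ratio unchanged. That ratio is 1 with a given budget and $\gamma_d$ without one. Three questions remain open here.

**The anytime constant:** We do not determine $\gamma_d$ for $d\ge2$. By Theorem 3, any better bound for the known cube transfers to unknown regions.

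**Smoother objectives:** Our upper bounds apply to them, but the overhead should be smaller than in the Lipschitz case.

**ECI itself:** We do not know whether ECI with an adaptive resolution has comparable guarantees.

# Supplement

Balls $B(x,r)$ are closed. In Sections A–D, $r$ is sufficiently small. We repeatedly use
$$\ell\,t^{-p}=\kappa^{-p}r^{-d},\qquad t\to0,\qquad t^{1/\nu}/r\to\infty .\tag{2}$$
In particular $Lr^\nu\le t/4$. Note that $g$ obeys the same Hölder bound as the $f_i$.

## A. Covering and Screening

**Lemma 1** (Exchange). Let $\Lambda$ be a minimum $r$-cover of a compact set $Y$, and let $A$ be compact. At most $N_r(A)$ points $\lambda\in\Lambda$ satisfy $B(\lambda,r)\cap Y\subseteq A$.

*Proof.* Replacing these points by a minimum $r$-cover of $A$ leaves an $r$-cover of $Y$. ∎

Write $A^{+r}=\{x\in\mathbb R^d:\operatorname{dist}(x,A)\le r\}$ and $A^{-r}=\{x:B(x,r)\subseteq A\}$. The next lemma is a standard averaging over translations.

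**Lemma 2.** For compact $A$ and every $r>0$,
$$\theta\,\mathrm{Vol}(A^{-r})\le r^dN_r(A)\le\theta\,\mathrm{Vol}(A^{+r}).$$

*Proof.* Let $\Lambda\subseteq Y$ be a minimum $r$-cover of $Y=[0,s]^d$. By (1) and scaling, $|\Lambda|/s^d\to\theta r^{-d}$ as $s\to\infty$. For measurable $D$,
$$\int|\Lambda\cap(D+y)|\,dy=|\Lambda|\,\mathrm{Vol}(D).$$
For $D=A^{-r}$, the integrand is at most $N_r(A)$ by Lemma 1, and it vanishes outside a set of volume $(s+O(1))^d$. For $D=A^{+r}$, it is at least $N_r(A)$ whenever $A+y\subseteq Y$, which holds on a set of volume at least $(s-O(1))^d$. Divide by $s^d$ and let $s\to\infty$. ∎

Put $M=Ld^{\nu/2}$. Since $\mathcal S\ne\emptyset$, we have $g\ge-M$.

**Lemma 3.** Let $f\in\mathcal F(\nu,L)$, and run either form of screening to the end of $\Lambda$. There is an event $G$ of probability at least $1-r^{8d}$ on which the following hold.

(a) A candidate $\lambda$ skipped as negative has $B(\lambda,r)\cap\mathcal S=\emptyset$. One skipped as positive has $B(\lambda,r)\cap\mathcal X\subseteq\mathcal S$.

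(b) For $t/2\le u\le M$, the number of evaluations in $\{u<-g\le2u\}$ is at most
$$C\ell u^{-p}\,\mathrm{Vol}\{3u/4<-g\le9u/4\}.$$

(c) If positive cubes are also skipped, then (b) holds with $|g|$ in place of $-g$, and at most $C\ell$ evaluations have $|g|>M$.

*Proof.* Each location is chosen before its noise is drawn. So the noise vectors of the successive evaluations in a fixed cube, padded with fresh copies, are i.i.d. Gaussian. Let $G$ be the event that, for every cube, objective and $k\le|\Lambda|$, the mean of the first $k$ noise terms is at most $\beta/\sqrt k$ in absolute value. There are at most $2r^{-d}$ cubes, so
$$\mathbb P(G^c)\le 2r^{-d}\,m|\Lambda|\cdot2e^{-\beta^2/(2\sigma^2)}=r^{8d}.$$
On $G$ we always have $|\hat g(Q)-g(x)|\le b(Q)$ for all $x\in\mathcal X$ within distance $r$ of $Q$. This proves (a).

For (b), take the coarsest dyadic level with $L(2\operatorname{diam}Q)^\nu\le u/4$. Its side is at least $cu^{1/\nu}$, which exceeds $r$ by (2). Suppose a cube $Q$ of this level contains a point with $g<-u$. Once $Q$ holds at least $16\beta^2/u^2$ evaluations, we have $b(Q)\le u/2$ and
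$$\hat g(Q)<-u+b(Q)\le-b(Q).$$
The cube is then negative and receives no further evaluation. Since $\beta^2\le C\ell$, it receives at most $C\ell/u^2$ in total.

On each such cube $g$ varies by at most $u/4$. The cubes meeting $\{u<-g\le2u\}$ therefore lie in $\{3u/4<-g\le9u/4\}$, and each has volume at least $cu^{d/\nu}$. This proves (b).

The argument for positive cubes is symmetric. For $u=M$ the level has at most $C$ cubes, which gives the last claim of (c). ∎

## B. Indistinguishable Alternatives

Let $f\in\mathcal F(\nu,L/2)$ and $u>0$, and let $Z\subseteq\mathcal S_u$ be nonempty and compact. Define
$$f^Z_i(x)=\max\{f_i(x),-L\operatorname{dist}(x,Z)^\nu\},\qquad D_Z=\{x\in\mathcal X:-g(x)>L\operatorname{dist}(x,Z)^\nu\}.$$
Then $f^Z\in\mathcal F(\nu,L)$, every point of $Z$ is satisfactory for $f^Z$, and $f^Z=f$ outside $D_Z$. If $x\in D_Z$ and $z$ is a nearest point of $Z$, then
$$|g(x)-g(z)|\le\tfrac L2\|x-z\|^\nu<\tfrac12|g(x)| .\tag{3}$$
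Consequently, on $D_Z$,
$$|g|<2u,\qquad \operatorname{dist}(\cdot,Z)\le(2u/L)^{1/\nu},\qquad \|f^Z-f\|^2\le4mu^2.\tag{4}$$

The next lemma is a standard change of measure.

**Lemma 4.** Let $a>0$. Suppose that, under $f^Z$, a policy stops with $\mathrm{FILL}(\mathbf X_T,Z)>r$ with probability at most $r^a$. Let $A$ be the event that it stops with $\mathrm{FILL}(\mathbf X_T,Z)>r$ and with at most $a\sigma^2\ell/(8mu^2)$ evaluations in $D_Z$. Then $\mathbb P_f(A)\le r^{a/4}$.

*Proof.* Let $\Gamma_n$ be the likelihood ratio of $f$ against $f^Z$ after $n$ evaluations. Under $f^Z$, the process
$$\Gamma_n^2\exp\Big(-\sigma^{-2}\sum_{j\le n}\|f(x_j)-f^Z(x_j)\|^2\Big)$$
is a nonnegative martingale with mean 1. On $A$, the exponential factor at time $T$ is at least $r^{a/2}$ by (4). Optional stopping and Fatou's lemma give $\mathbb E_{f^Z}[\mathbf 1_A\Gamma_T^2]\le r^{-a/2}$. By Cauchy–Schwarz,
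$$\mathbb P_f(A)=\mathbb E_{f^Z}[\mathbf 1_A\Gamma_T]\le(r^a\,r^{-a/2})^{1/2}.\qquad∎$$

**Lemma 5.** Fix $a>0$ and $f\in\mathcal F(\nu,L/2)$. Suppose a policy stops almost surely under $f$ and satisfies the hypothesis of Lemma 4 for every $Z=\{z\}$ with $g(z)<-t/2$. Let $W$ count its evaluations in $\{g<-t/4\}$. Then, for $r$ small enough in terms of $a$,
$$\mathbb E_fW\ge c_aH_r(f),$$
where $c_a>0$ also depends on $a$. All these evaluations are farther than $r$ from $\mathcal S$.

*Proof.* The last claim follows from $Lr^\nu\le t/4$. Let $\#(D)$ count the evaluations in $D$. Apply Lemma 4 with $u=|g(z)|$ and $r^{a/4}\le1/2$. Outside the event $A$, either $B(z,r)$ contains an evaluation or $D_{\{z\}}$ contains more than $a\sigma^2\ell/(8mu^2)$. Hence
$$\frac12\le\mathbb E_f\Big[\#(B(z,r))+\frac{8m\,g(z)^2}{a\sigma^2\ell}\,\#(D_{\{z\}})\Big].$$
Multiply by $\ell|g(z)|^{-p}$ and integrate over $\{g<-t/2\}$. The left side becomes $H_r(f)/2$. On the right, consider the contribution of one evaluation at $x$.

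Through the first term it contributes at most $\ell(t/2)^{-p}\,\mathrm{Vol}(B(x,r))\le C$, by (2). It contributes nothing unless $g(x)<-t/2+Lr^\nu\le-t/4$.

For the second term, $x\in D_{\{z\}}$ implies $\|x-z\|<(|g(x)|/L)^{1/\nu}$. By (3), it also implies $|g(x)|/2<|g(z)|<3|g(x)|/2$. The contribution is therefore at most
$$\frac Ca\,|g(x)|^{-d/\nu}\,\mathrm{Vol}\big(B(x,(|g(x)|/L)^{1/\nu})\big)\le \frac Ca,$$
and it is zero unless $g(x)<-t/3$. Summing over the evaluations proves the lemma. ∎

## C. Proof of Theorem 1

**Part (a).** Every point of $\mathcal S$ is within distance $r$ of a candidate. On $G$ that candidate is evaluated, by Lemma 3(a). The policy is therefore $r$-reliable.

A candidate with $g(\lambda)\ge-3t/4$ has $B(\lambda,r)\cap\mathcal X\subseteq\mathcal S_t$. By Lemma 1, there are at most $N_r(\mathcal S_t)$ of these.

For the other evaluations, sum Lemma 3(b) over $u=2^j\cdot3t/4\le M$, $j\ge0$. The sets $\{3u/4<-g\le9u/4\}$ lie in $\{g<-t/2\}$, each point belongs to at most two of them, and $u^{-p}\le C|g|^{-p}$ on each. The sum is thus at most $CH_r(f)$.

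Finally, $G^c$ contributes at most $r^{8d}|\Lambda|\le1$ to the expectation.

**Part (b).** We may assume $\mathbb E_fT<\infty$. Reliability gives the hypothesis of Lemma 4 with $a=8d$ for every $Z$. The $W$ evaluations of Lemma 5 cover no point of $\mathcal S$, so $T\ge N_r(\mathcal S)+W$ whenever the policy succeeds. Since $T\ge W$ always,
$$\mathbb E_fT\ge(1-r^{8d})N_r(\mathcal S)+cH_r(f)\ge N_r(\mathcal S)+cH_r(f)-1.\tag{5}$$

We now show that the policy also pays for covering $\mathcal S_t$. Put $w=t^{1/\nu}$, so that $r\le w\le1$. Tile $\mathcal X$ by equal closed cubes of side in $[w/2,w]$. For each tile $Q$ meeting $\mathcal S_t$, let $Z_Q=Q\cap\mathcal S_t$ and $D_Q=D_{Z_Q}$. By (4), there are $C_1,C_2$, depending only on $d,\nu,L$, such that:

- $(Q\cup D_Q)^{+r}$ has an $r$-cover of size at most $C_1(w/r)^d=C_1\kappa^p\ell/t^2$;
- each point lies in at most $C_2$ of the sets $D_Q$.

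We fix $\kappa$ by $C_1C_2\kappa^p=d\sigma^2/m$. With $k=d\sigma^2\ell/(mt^2)$, each of these covers then has at most $k/C_2$ points.

Call $Q$ *heavy* if $D_Q$ contains more than $k$ evaluations. Apply Lemma 4 with $u=t$ and take a union bound. With probability at least $1-(2/w)^dr^{2d}$, every such tile is heavy or has $\mathrm{FILL}(\mathbf X_T,Z_Q)\le r$.

On this event, suppose there are $h$ heavy tiles. Delete all evaluations in their sets $D_Q$, which removes at least $hk/C_2$ of them. Add an $r$-cover of $(Q\cup D_Q)^{+r}$ for each heavy tile, which adds at most $hk/C_2$ points. The added points cover the heavy tiles and everything that the deleted points covered. The result is an $r$-cover of $\mathcal S_t$, so $T\ge N_r(\mathcal S_t)$.

Since $N_r(\mathcal S_t)\le Cr^{-d}$, we obtain
$$\mathbb E_fT\ge N_r(\mathcal S_t)-C(r/w)^d\ge N_r(\mathcal S_t)-1.\tag{6}$$
Averaging (5) and (6) proves (b). ∎

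## D. Proof of Theorem 2(b) and (c)

Let $f\in\mathcal M$, $V=\mathrm{Vol}(\mathcal S)$ and $0<s\le1$. A point of $\mathcal S^{+s}\setminus\mathcal S^{-s}$ is within distance $s$ of $\partial\mathcal X$ or has $|g|\le Ls^\nu$. The margin condition, $\alpha\nu\le1$ and Lemma 2 give
$$\mathrm{Vol}(\mathcal S^{+s}\setminus\mathcal S^{-s})\le Cs^{\alpha\nu},\qquad|s^dN_s(\mathcal S)-\theta V|\le Cs^{\alpha\nu}.\tag{7}$$
Apply (7) first at $s=\rho_n(\mathcal S)\le Cn^{-1/d}$, where $N_s(\mathcal S)\le n$. Apply it next at $s^d=(\theta V+C'n^{-\alpha\nu/d})/n$, where it gives $N_s(\mathcal S)\le n$ for a large constant $C'$. Uniformly over $\mathcal M$, we get
$$n\rho_n(\mathcal S)^d=\theta V+O(n^{-\alpha\nu/d})=\theta V+o(\eta_n).\tag{8}$$
In both parts below $r\asymp n^{-1/d}$, so $t^\alpha\asymp\eta_n$ and $r\le r^{\alpha\nu}=o(\eta_n)$.

**Part (b).** Work on $G$, and let $J$ be the number of evaluations in a complete screening pass.

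Put $A=\{|g|\le2t\}$. By Lemmas 1 and 2, the number of candidates with $|g|\le t$ is at most
$$N_r(A)\le\theta n\,\mathrm{Vol}(A^{+r})\le\theta n\big(K(3t)^\alpha+Cr\big)\le Cn\eta_n .$$
By Lemma 3(c), (2) and $p>\alpha$, the number of other evaluations is at most
$$C\ell+C\ell\sum_{j\ge0}(2^jt)^{\alpha-p}\le C\ell\, t^{\alpha-p}\le Cn\eta_n .$$
Thus $J\le Cn\eta_n\le n/2$, and the pass finishes within the budget.

By Lemma 3(a), $U$ contains $\mathcal S$ and lies in the union of $\mathcal S$ and $J$ balls of radius $r$. For $s^d\le4\theta/n$, (7) therefore gives $\mathrm{Vol}(U^{+s})\le V+C\eta_n$. Take $s^d=\theta(V+C\eta_n)/(n-J)$, which is in this range for large $n$. Lemma 2 yields $N_s(U)\le n-J$. Hence $\mathrm{FILL}(\mathbf X_n,\mathcal S)\le s$, and (8) gives $R_n\le1+C\eta_n$.

Finally, $\mathbb P(G^c)\le n^{-8}$ and always $R_n\le Cn^{1/d}$, so $G^c$ contributes $o(\eta_n)$.

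**Part (c).** Write $x^{(1)}$ for the first coordinate, and let every objective equal
$$g(x)=c_0\operatorname{sgn}\big(\tfrac12-x^{(1)}\big)\,\big|\tfrac12-x^{(1)}\big|^{1/\alpha}.$$
As $1/\alpha\ge\nu$, a small $c_0>0$ gives $f\in\mathcal F(\nu,L/2)$. Here $V=1/2$ and $\mathrm{Vol}\{|g|\le u\}\le2(u/c_0)^\alpha$.

Passing to $f^{\{z\}}$ enlarges the satisfactory region. It adds to $\{|g|\le u\}$ at most the set $B(z,(u/L)^{1/\nu})\cap\mathcal X$, whose volume is at most $\min\{1,Cu^{d/\nu}\}\le Cu^\alpha$. So $f$ and all the $f^{\{z\}}$ lie in $\mathcal M$ when $K\ge K_0$.

We may assume $\sup_{\mathcal M}\mathbb E R_n\le1+\eta_n$, since otherwise there is nothing to prove. Put $r=2\rho_n(\mathcal X)$. Under $f^{\{z\}}$, having no evaluation within distance $r$ of $z$ forces $R_n>2$. By Markov's inequality for $R_n-1$, this has probability at most $\eta_n$. For large $n$ we have $\eta_n\le r^a$ with $a=d\alpha\nu/(4\nu+2d)$. Lemma 5 now gives
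$$\mathbb E_fW\ge cH_r(f)\ge c\,\ell t^{-p}\,\mathrm{Vol}\{-t\le g<-t/2\}\ge cn\eta_n .$$

Let $s=\mathrm{FILL}(\mathbf X_n,\mathcal S)$ under $f$. If $s\le r$, the $W$ evaluations play no part in covering $\mathcal S$, so $N_s(\mathcal S)\le n-W$. By (7) and (8),
$$R_n\ge(1-o(\eta_n))(1-W/n)^{-1/d}\ge1+\frac W{dn}-o(\eta_n),$$
with a deterministic error term. If $s>r$, then $R_n>2$ and the same final bound holds. Taking expectations proves (c). ∎

## E. Proofs of Theorem 3 and Theorem 2(a)

A *nested cover* of an infinite compact set $A\subseteq\mathcal X$ is a family of finite $r$-covers $P(r)\subseteq\mathcal X$, $r>0$, that grows as $r$ decreases. Its *cost* is $\limsup_{r\to0}r^d|P(r)|$.

A sequence with $\limsup_n n\,\mathrm{FILL}^d\le\chi<\infty$ gives a nested cover of cost at most $\chi$. Take $P(r)$ to be its shortest prefix that is an $r$-cover, and note that the preceding prefix has fill distance above $r$.

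Conversely, list the points of a nested cover of cost $\chi$ so that every $P(r)$ is a prefix. For $\chi'>\chi$ and large $n$, the radius $r=(\chi'/n)^{1/d}$ has $|P(r)|\le n$. So this sequence has $\limsup_n n\,\mathrm{FILL}^d\le\chi$.

Hence $\Theta$ is the infimum of the costs of nested covers of $\mathcal X$.

**Proof of Theorem 3(c).** Let $P(r)$ be the union of minimum covers of $\mathcal X$ at the radii $2^{-j/d}$, $0\le j\le J$, where $J\ge0$ is least with $2^{-J/d}\le r$. By (1),
$$|P(r)|\le(\theta+o(1))2^{J+1}\le(4\theta+o(1))r^{-d}.$$
This standard doubling shows $\gamma_d\le4^{1/d}$, which is below $\sqrt3$ for $d\ge3$.

For $d=2$, Kershner (1939) shows that $\theta=2/(3\sqrt3)$, the value attained by the hexagonal lattice. Adding the centers of all its triangles gives a hexagonal lattice of three times the density. We thus get nested lattices with covering radii $3^{-j/2}$. From each, keep the points within its covering radius of $\mathcal X$ and project them onto $\mathcal X$. Let $P(r)$ be the union of these sets up to the first radius at most $r$. Only $O(1/r)$ points are moved by the projection. So $\limsup r^2|P(r)\cap A|\le3\theta\,\mathrm{Vol}(A)$ for every compact $A\subseteq\mathcal X$, and $\gamma_2\le\sqrt3$.

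For $d=1$, de Bruijn & Erdős (1949) shows that, over sequences on a circle of length one, the least value of $\limsup n\cdot(\text{largest gap})$ is $1/\log2$. Adding the two endpoints to a sequence in $[0,1]$ shifts its indices by two and makes the fill distance half the largest gap. Thus $\Theta=1/(2\log2)$, while $\theta=1/2$. ∎

**Lemma 6** (Universal cover). There is a nested cover $P$ of $\mathcal X$ such that, for every compact $A\subseteq\mathcal X$,
$$\limsup_{r\to0}r^d|P(r)\cap A|\le\Theta\,\mathrm{Vol}(A).$$

*Proof.* List all closed dyadic cubes as $Q_1=\mathcal X,Q_2,\dots$, level by level. By scaling, $Q_j$ has a nested cover $P_j$ with points in $Q_j$, and a threshold $s_j>0$, such that
$$|P_j(r)|\le(\Theta+1/j)\,\mathrm{Vol}(Q_j)\,r^{-d}\qquad(r\le s_j).$$
Choose $q_k>0$ with $q_{k+1}\le q_k/2$, and with $q_k\le s_j$ whenever $Q_j$ is $Q_k$ or one of its children. Let $\mathcal T_k$ be the tiling obtained from $\{\mathcal X\}$ by splitting $Q_1,\dots,Q_k$ in turn.

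Put $P(r)=P_1(r)$ for $r>q_1$. For $q_{k+1}<r\le q_k$, put
$$P(r)=\bigcup_{j\le k}P_j(q_j)\ \cup\bigcup_{Q_j\in\mathcal T_k}P_j(r).$$
In words, at radius $q_k$ we freeze the cover of the single cube $Q_k$ and start covers of its children. The family is nested, and the second union is an $r$-cover of $\mathcal X$.

The frozen points satisfy
$$r^d\sum_{j\le k}|P_j(q_j)|\le(\Theta+1)\sum_{j\le k}\mathrm{Vol}(Q_j)\,2^{-(k-j)d}\longrightarrow0,$$
because $\mathrm{Vol}(Q_j)\to0$.

Each $Q_j\in\mathcal T_k$ has $j>k$ and $r\le s_j$. The second union therefore contributes to $r^d|P(r)\cap A|$ at most $\Theta+1/k$ times the total volume of the tiles meeting $A$. That volume tends to $\mathrm{Vol}(A)$, since $A$ is compact and the mesh tends to zero. ∎

The sequence $z_1,z_2,\dots$ of Section 3.2 lists this cover so that each $P(r)$ is a prefix.

**Lemma 7.** Every nested cover of a compact $A\subseteq\mathcal X$ of positive volume has cost at least $\Theta\,\mathrm{Vol}(A)$.

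*Proof.* Let the cost be $\chi<\infty$, and fix $\varepsilon\in(0,1)$. We first place finitely many disjoint scaled copies of $A$ in $\mathcal X$ whose union $Y$ has $\mathrm{Vol}(\mathcal X\setminus Y)\le\varepsilon^{d+1}$.

This is a Vitali-type exhaustion. The part of $(0,1)^d$ outside the copies placed so far is open, so it contains finitely many disjoint closed cubes filling at least half its volume. In each cube, place the image of $A$ under the homothety from $\mathcal X$ onto that cube. This multiplies the remaining volume by at most $1-\mathrm{Vol}(A)/2$, so finitely many repetitions suffice.

The scale factors $\lambda_i$ satisfy $\sum_i\lambda_i^d\le1/\mathrm{Vol}(A)$. The scaled covers of the copies therefore form a nested cover of $Y$ of cost at most $\chi/\mathrm{Vol}(A)$.

At radius $r$, add the centers of all closed dyadic cubes that miss $Y$ and have diameter above $\varepsilon r/2$. This preserves nesting. A level of side $s$ contributes at most $\varepsilon^{d+1}s^{-d}$ centers, so at most $2(2\sqrt d)^d\varepsilon r^{-d}$ are added in all.

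A point of $\mathcal X$ within distance $\varepsilon r$ of $Y$ is covered at radius $(1+\varepsilon)r$. Any other point lies in a dyadic cube of diameter in $(\varepsilon r/2,\varepsilon r]$ that misses $Y$, so it is covered too. Therefore
$$\Theta\le(1+\varepsilon)^d\big(\chi/\mathrm{Vol}(A)+2(2\sqrt d)^d\varepsilon\big).$$
Let $\varepsilon\to0$. ∎

**Proof of Theorem 3(b).** By Lemma 7, every sequence has $\limsup_n n\,\mathrm{FILL}(\mathbf X_n,\mathcal S)^d\ge\Theta\,\mathrm{Vol}(\mathcal S)$. Divide by $n\rho_n(\mathcal S)^d$ and use (1). ∎

**Lemma 8.** Let $f$ be Hölder. For all large $k$, with probability at least $1-k^{-4}$,
$$\mathcal S_{u_k}\subseteq U_k\subseteq\mathcal S_{3u_k}.$$

*Proof.* The points $z_1,\dots,z_k$ have fill distance at most $Ck^{-1/d}$ in $\mathcal X$. Each cube of the pilot partition has side of order $k^{-1/(2d)}$, so its interior contains at least $c\sqrt k$ disjoint balls of radius $Ck^{-1/d}$. It therefore contains at least $c\sqrt k$ pilot points.

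For large $k$, each $f_i$ varies by at most $u_k/2$ on the closure of each cube. The probability that some noise mean exceeds $u_k/2$ in absolute value is at most $C\sqrt k\exp(-c\sqrt k\,u_k^2)\le k^{-4}$. Outside that event, $|\hat g-g|\le u_k$ on every closed cube, which gives both inclusions. ∎

**Proof of Theorem 3(a).** By Borel–Cantelli, almost surely there is $j_0$ such that the inclusions of Lemma 8 hold for $k=\lfloor\sqrt j\rfloor$ in every round $j>j_0$. Fix such an outcome. For small $r$, put $J=|P(r)|$, so that $J\to\infty$ and $J\le Cr^{-d}$. Let $n(r)$ be the number of evaluations made by the end of round $J$.

These evaluations form an $r$-cover of $\mathcal S$. Indeed, each point of $\mathcal S$ is within distance $r$ of some $z_j$ with $j\le J$. If $j\le j_0$, then $z_j$ has been evaluated as a pilot point once $J\ge j_0^2$. If $j>j_0$, then for small $r$,
$$g(z_j)\ge-Lr^\nu\ge-u_J\ge-u_{\lfloor\sqrt j\rfloor},$$
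so $z_j$ was evaluated in round $j$.

To count the evaluations, fix $u>0$. We have $U_k\subseteq\mathcal S_u$ for all large $k$. Hence, for some $j_1$ independent of $r$,
$$n(r)\le\sqrt J+j_1+|P(r)\cap\mathcal S_u|.$$
Apply Lemma 6 and let $u\downarrow0$. This gives $\limsup_{r\to0}r^dn(r)\le\Theta\,\mathrm{Vol}(\mathcal S)$.

For $\chi>\Theta\,\mathrm{Vol}(\mathcal S)$ and large $n$, the radius $r=(\chi/n)^{1/d}$ thus has $n(r)\le n$. So $n\,\mathrm{FILL}(\mathbf X_n,\mathcal S)^d\le\chi$. By (1), $\limsup_nR_n\le\gamma_d$, and part (b) gives equality. ∎

**Proof of Theorem 2(a).** Fix $u>0$ and put $k=\lfloor\sqrt n\rfloor$. For large $n$, the event of Lemma 8 gives $\mathcal S\subseteq U_k\subseteq\mathcal S_u$. On that event, by (1),
$$R_n\le\frac{\rho_{n-k}(\mathcal S_u)}{\rho_n(\mathcal S)}\longrightarrow\Big(\frac{\mathrm{Vol}(\mathcal S_u)}{\mathrm{Vol}(\mathcal S)}\Big)^{1/d}.$$
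Its complement has probability $O(n^{-2})$, and always $R_n=O(n^{1/d})$. Take expectations and let $u\downarrow0$. ∎
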